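\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Convergence rates of ML-EM with known movement]{Necessary and sufficient conditions for the convergence rates of ML-EM in emission tomography with known movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In emission tomography with a known movement model, the ML-EM algorithm acts on nonnegative measures.
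Pouchol and Verdier proved that it converges in likelihood if some optimal measure is absolutely continuous with full support.
We drop this assumption and characterise the speed of convergence, for arbitrary data and continuous detectors.
For $0<\alpha<2$, the likelihood gap of the $k$th iterate is of order $k^{-\alpha}$ if and only if this is true of the entropy-penalised estimator with weight $1/k$; at $\alpha=1$, a H\"older-type condition is assumed.
Rates with $\alpha>2$, geometric rates and convergence in total variation are also given necessary and sufficient conditions.
In particular, the assumption of Pouchol and Verdier implies that the iterates themselves converge geometrically, and on a connected domain it is equivalent to geometric convergence of the likelihood.
Examples show that every exponent occurs, and that the rate $1/k$ can fail for smooth detectors.
\end{abstract}

\maketitle

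\section{Introduction}

For Positron Emission Tomography (PET) of a moving phantom, Pouchol and Verdier~\cite{PV} model the image as a nonnegative measure $\mu$ on a compact $K\subset\RR^p$. They show that the negative log-likelihood of $n$ detections is
\[
\ell(\mu)=\scl{\mu}{f}-\sum_{i=1}^n\log\scl{\mu}{\gamma_i},
\]
where the continuous functions $f$ and $\gamma_i$ encode the scanner, the movement and the detection times. The associated Maximum Likelihood Expectation Maximisation (ML-EM) algorithm, which extends that of~\cite{SV}, is
\begin{equation}\label{mlem}
\mu_{k+1}=\frac{\mu_k}{f}\sum_{i=1}^n\frac{\gamma_i}{\scl{\mu_k}{\gamma_i}}.
\end{equation}
With $\widetilde K:=\bigcup_i\supp\gamma_i$, the main theorem of~\cite{PV} assumes that
\begin{equation}\label{regularity}
\text{$\ell$ has a minimiser with a Lebesgue density and with support $\widetilde K$.}
\end{equation}
It states that, if $\mu_0$ has a continuous positive density, then $\ell(\mu_k)\to\min\ell$ and all weak-$*$ cluster points have support $\widetilde K$. It gives neither a rate nor the convergence of the iterates. Moreover, \eqref{regularity} forces $f$ to be a linear combination of the $\gamma_i$ on $\widetilde K$, and for noisy data the minimisers are typically singular~\cite{PV0}.

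Convergence of the values without~\eqref{regularity} is known from the literature on alternating minimisation and on mixtures~\cite{CT,CL,CMW}. As for rates, Zhao~\cite{Zhao} bounds the gap by $\KL{\mu^\star}{\mu_0}/(k+1)$ in the discrete normalised setting, where $D$ is the Kullback--Leibler divergence; see~\cite{AKL} for EM on spaces of measures. This bound is infinite for a singular minimiser $\mu^\star$. For Bregman gradient methods, Chizat~\cite{Chizat}, following~\cite{JLLO}, instead bounds the gap by the value of a penalised problem. This gives $O(\log k/k)$ for multiplicative updates and Lipschitz detectors, and is complemented by lower bounds for particular problems. Gupta and Mukherjee~\cite{GM} obtain the same upper bound for the Fisher--Rao flow, the continuous-time analogue of~\eqref{mlem}, for Gaussian mixtures. These results do not identify the rate of a given problem.

Comparing early stopping with penalisation is also a classical idea. Recent instances are~\cite{PZTT}, for gradient and mirror descent, and~\cite{MESCL}, for early EM iterates on a grid at high noise. For linear problems in Hilbert spaces, rates are characterised by converse and saturation theorems~\cite{Neubauer}. We are not aware of such theorems for ML-EM.

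\subsection*{Contributions}
Let $\eps_k:=(\ell(\mu_k)-\min\ell)/n$. Let $\rho(t)$ be the same gap for the \emph{entropy-penalised estimator}, which minimises $\ell(\mu)+\frac1t\KL{f\mu}{f\mu_0}$ subject to $\scl{\mu}{f}=n$. The function $\rho$ does not involve the algorithm. Our results are of three kinds.
\begin{itemize}
\item The main one is Theorem~\ref{main}. For $0<\alpha<2$,
\[
\eps_k=O(k^{-\alpha})\iff\rho(t)=O(t^{-\alpha}),\qquad
\eps_k\asymp k^{-\alpha}\iff\rho(t)\asymp t^{-\alpha}.
\]
The detectors need only be continuous, except at $\alpha=1$, where we assume a H\"older-type condition. The theorem also characterises the rates with $\alpha>2$, and geometric rates, through the optimality conditions.
\item The iterates converge in total variation if and only if some minimiser is absolutely continuous with respect to $\mu_0$ (Theorem~\ref{norm}). In every other case, the ratio of $\sum_{j<k}\eps_j$ to $\int_0^k\rho$ is asymptotically between $1/2$ and $1$, and both constants are attained (Proposition~\ref{cumulative}).
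\item Under the hypotheses of~\cite{PV}, the whole sequence converges geometrically to a minimiser with a continuous positive density on $\widetilde K$. For connected $K$, \eqref{regularity} is necessary for a geometric rate (Corollary~\ref{lownoise}). The conclusion of~\cite{PV} on supports has a counterpart for singular minimisers (Corollary~\ref{supports}).
\end{itemize}
The exponent $\alpha=1$ is the most delicate. ML-EM is not an exact entropic mirror descent, and the direct bound on the accumulated second-order terms is $O(\log k)$, which is precisely the factor to be removed. Lemmas~\ref{slow} and~\ref{second} show that these terms stay bounded when integrated against nearly optimal measures.

\subsection*{Outline of the paper}
Section~\ref{sec2} recalls the model and introduces the penalised problem. Section~\ref{sec3} treats the cumulative gap and convergence in norm. The rates are characterised in Section~\ref{sec4}, and examples are worked out in Section~\ref{sec5}. Section~\ref{sec6} discusses extensions and what remains open.

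\section{Maximum likelihood function}\label{sec2}

\subsection{Notations}
We write $\PP$ for the set of probability measures on $K$, and $\|\cdot\|$ for the total variation norm. Two measures are \emph{equivalent} if they have the same null sets. On $\RR^n$ we use the normalised product $\theta\cdot\theta':=\frac1n\sum_i\theta_i\theta_i'$ and its norm $|\cdot|$. We set $\one:=(1,\dots,1)$, and functions of vectors are taken componentwise.

The following facts are standard~\cite{DE,Posner}. On $\PP\times\PP$, the divergence $D$ is jointly convex and weak-$*$ lower semicontinuous, and satisfies Pinsker's inequality $\|\nu-\mu\|^2\leq2\KL{\nu}{\mu}$. For a Borel function $\psi$ bounded above,
\begin{equation}\label{DV}
\scl{\nu}{\psi}\leq\KL{\nu}{\mu}+\log\scl{\mu}{e^\psi}.
\end{equation}
For bounded $\psi$, the difference of the two sides is $\KL{\nu}{e^\psi\mu/\scl{\mu}{e^\psi}}$. Taking $\psi=\log1_Z$ shows that
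\begin{equation}\label{outside}
\nu(Z)=1\implies\mu(K\setminus Z)\leq\KL{\nu}{\mu}.
\end{equation}

The notation $a\asymp a'$ means $a=O(a')$ and $a'=O(a)$. A nonincreasing function $a\colon[0,\infty)\to[0,\infty)$ satisfies
\begin{equation}\label{mono}
a(Nt)\leq\frac1{(N-1)t}\int_t^{Nt}a\leq a(t),\qquad N>1.
\end{equation}
Hence $a(t)=O(t^{-\alpha})$ is equivalent to $\int_0^ta=O(t^{1-\alpha})$ if $0<\alpha<1$, and to $\int_t^\infty a=O(t^{1-\alpha})$ if $\alpha>1$. Taking $N$ large gives the same equivalences for $\asymp$. We use them freely, also for sequences.

Positive constants $c,C$ may depend on the problem, on $\mu_0$ and on any rate being assumed. They never depend on the variables $j,k,s,t,L,N,\theta,\zeta,\nu$ below.

\subsection{Modelling}
In~\cite{PV}, detector $l$ has a continuous response $a_l\geq0$, and the activity at time $\tau\in[0,1]$ is $\mathcal W_\tau\mu$, for known positive operators $\mathcal W_\tau$. Then $f=\int_0^1\mathcal W_\tau^*\big(\sum_la_l\big)\,\dd\tau$, and a detection by detector $l$ at time $\tau$ contributes the function $\gamma_i=\mathcal W_\tau^*a_l$. We only use that $n\geq1$ and that
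\[
f,\gamma_1,\dots,\gamma_n\text{ are continuous},\qquad f>0,\qquad\gamma_i\geq0,\qquad\gamma_i\not\equiv0.
\]
Throughout, $\mu_0$ is a finite nonnegative measure with $\supp\mu_0=K$. For any other $\mu_0$ with $\ell(\mu_0)<\infty$, the results apply with $K$ replaced by $\supp\mu_0$; under the hypotheses of~\cite{PV}, this does not change $\min\ell$. Scaling $\mu_0$ does not affect $\mu_1$, so we take $\scl{\mu_0}{f}=n$.

\subsection{Optimality conditions}
By~\cite[Section 2]{PV}, $\ell$ attains its minimum, and any minimiser $\mu^\star$ satisfies $\scl{\mu^\star}{f}=n$ and $\sum_i\gamma_i/\scl{\mu^\star}{\gamma_i}\leq f$, with equality on $\supp\mu^\star$. The numbers $\scl{\mu^\star}{\gamma_i}$ do not depend on the minimiser, because $-\log$ is strictly convex. We may therefore define
\[
b_i:=\frac{n\gamma_i}{\scl{\mu^\star}{\gamma_i}f},\qquad\phi:=b-\one,\qquad g:=-\one\cdot\phi=\frac{\nabla\ell(\mu^\star)}{f}.
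\]
Then $0\leq g\leq1$, and all minimisers are carried by $\{g=0\}$.

From now on, a measure $\mu$ with $\scl{\mu}{f}=n$ is identified with $f\mu/n\in\PP$. This preserves supports, null sets and convergence. For $\nu\in\PP$, the gap $(\ell-\min\ell)/n$ becomes
\[
\eps(\nu)=-\one\cdot\log\scl{\nu}{b}.
\]
We set $u(\nu):=\scl{\nu}{\phi}$ and $G(\nu):=\scl{\nu}{g}$, so that $\nu$ is a minimiser if and only if $u(\nu)=0$. On the convex set $\PP_0:=\{\nu\in\PP:\eps(\nu)\leq\eps(\mu_0)\}$, we also set
\begin{gather*}
\delta(\nu):=\frac{\one}{\scl{\nu}{b}}-\one,\qquad\sigma(\nu):=\one\cdot\delta(\nu),\\
R_\nu:=b\cdot(\one+\delta(\nu))=1-g+b\cdot\delta(\nu)=1+\sigma(\nu)-g+\delta(\nu)\cdot\phi.
\end{gather*}
We have $\scl{\nu}{R_\nu}=1$, and the inequality $x-1\geq\log x$ gives
\begin{equation}\label{convex}
\scl{\nu'}{R_\nu-1}\geq\eps(\nu)-\eps(\nu'),\qquad\nu'\in\PP.
\end{equation}

\begin{lemma}\label{expansion}
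Uniformly over $\nu\in\PP_0$, and omitting the argument $\nu$,
\begin{gather*}
G\leq\eps\leq\sigma\leq C\eps,\qquad|u|^2+|\delta|^2+|u+\delta|\leq C\eps,\\
\eps=G+\tfrac12|u|^2+O(\eps^{3/2}),\qquad\sigma+G=2\eps+O(\eps^{3/2}),\\
e^{-C\sqrt\eps}(1-g)\leq R_\nu\leq e^{C\sqrt\eps}(1-g).
\end{gather*}
\end{lemma}
\begin{proof}
We have $\eps=G+\one\cdot(u-\log(\one+u))$, a sum of nonnegative terms. On $\PP_0$, the numbers $1+u_i$ thus stay in a compact subset of $(0,\infty)$, and $|u|^2\leq C\eps$. Moreover $\delta=-u+u^2/(\one+u)$, so $\sigma=G+\one\cdot(u^2/(\one+u))$, while $\eps=\one\cdot\log(\one+\delta)\leq\sigma$. Taylor's formula gives the first two lines. The third follows from $b\geq0$, $b\cdot\one=1-g$ and $|\log(1+\delta_i)|\leq C\sqrt\eps$.
\end{proof}

These estimates will be used without further reference.

\subsection{Entropic penalisation}
For $t>0$, let
\[
\Psi(t):=\min_{\nu\in\PP}\big\{t\,\eps(\nu)+\KL{\nu}{\mu_0}\big\}.
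\]
Up to a change of variables, this is the function used for upper bounds in~\cite{Chizat}. We collect its standard properties.

\begin{proposition}\label{path}
The minimum is attained at a unique measure $\nu_t$, which lies in $\PP_0$. With $\rho(t):=\eps(\nu_t)$ and $\xi_t:=t\,\delta(\nu_t)$, the following holds.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\nu_t=\exp(c_t-tg+\xi_t\cdot\phi)\mu_0$, with $c_t=\Psi(t)+O(t\rho(t))$.
\item $t\,\eps(\nu)+\KL{\nu}{\mu_0}\geq\Psi(t)+\KL{\nu}{\nu_t}$ for all $\nu\in\PP$.
\item $\rho$ is nonincreasing and tends to $0$, and $\Psi(t)=\int_0^t\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
A minimiser $\nu_t$ exists by compactness and semicontinuity, and comparison with $\mu_0$ shows that $\nu_t\in\PP_0$. Differentiate $\eps$ along the segment from $\nu_t$ to $\nu$, and use the convexity of $D$. With $R:=R_{\nu_t}$, we find
\[
\KL{\nu}{\mu_0}-t\scl{\nu}{R}\geq\KL{\nu_t}{\mu_0}-t\scl{\nu_t}{R}.
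\]
By the equality case in~\eqref{DV}, $\nu_t$ is proportional to $e^{tR}\mu_0$, and the two sides differ by $\KL{\nu}{\nu_t}$. With~\eqref{convex}, this gives (ii), hence uniqueness. Integrating $\log(\dd\nu_t/\dd\mu_0)$ against $\nu_t$ gives the estimate of $c_t$.

As a minimum of affine functions, $\Psi$ is concave with supergradient $\rho(t)$, and $0\leq\Psi(t)\leq t\eps(\mu_0)$. So $\rho$ is nonincreasing and $\Psi(t)=\int_0^t\rho$. Finally, $\rho(t)\leq\eps(\nu)+\KL{\nu}{\mu_0}/t$ for all $\nu$. Since $\supp\mu_0=K$, the measures with a bounded density with respect to $\mu_0$ are weak-$*$ dense in $\PP$, whence $\rho(t)\to0$.
\end{proof}

\section{ML-EM algorithm}\label{sec3}

\subsection{Definition and well-posedness}
After normalisation, \eqref{mlem} reads $\mu_{k+1}=R_k\mu_k$ with $R_k:=R_{\mu_k}$. Jensen's inequality for the probability measures $b_i\mu_k/\scl{\mu_k}{b_i}$, averaged over $i$, gives the known bound $\eps(\mu_k)-\eps(\mu_{k+1})\geq\KL{\mu_{k+1}}{\mu_k}$, see~\cite{Cover,PV}. The gap is thus nonincreasing and the iterates stay in $\PP_0$.

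We write $\eps_k,u_k,G_k,\delta_k,\sigma_k$ for the values at $\mu_k$, and
\[
E_k:=\sum_{j<k}\eps_j,\qquad T_k:=\sum_{j\geq k}\eps_j,\qquad\Sigma_k:=\sum_{j<k}\sigma_j,\qquad\eta_k:=\sum_{j<k}\delta_j.
\]
Then $\mu_k=e^{h_k}\mu_0$ with $h_k:=\sum_{j<k}\log R_j=S_k-Q_k$, where
\[
S_k:=\sum_{j<k}(R_j-1)=\Sigma_k-kg+\eta_k\cdot\phi,\qquad Q_k:=\sum_{j<k}(R_j-1-\log R_j)\geq0.
\]
The $R_j$ are uniformly bounded away from zero on $\{g\leq1/2\}$, so that
\begin{equation}\label{remainder}
0\leq R_j-1-\log R_j\leq C\big(g^2+(b\cdot\delta_j)^2\big)\qquad\text{on }\{g\leq1/2\}.
\end{equation}

\subsection{Monotonicity}
Three inequalities underlie the analysis. The first is a form of that of Csisz\'ar and Tusn\'ady~\cite{CT}.

\begin{lemma}\label{basic}
For $\nu\in\PP_0$, $\theta\in\RR^n$ and $0\leq k\leq s$, we have
\begin{enumerate}[label=\upshape(\roman*)]
\item $\scl{R_\nu\nu}{\log R_k}\geq\eps_k-\eps(\nu)$; in particular, $\scl{\nu}{\log R_k}\geq\eps_k$ if $\nu$ is a minimiser,
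\item $\KL{\mu_s}{\mu_k}\leq\sum_{j=k}^{s-1}(\sigma_j+u_s\cdot\delta_j)$,
\item $2u_s\cdot(\eta_s-\theta)\leq|\eta_s-\theta|^2-|\eta_{s+1}-\theta|^2+C\eps_s(1+|\eta_s-\theta|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability measure $R_\nu\nu$ is carried by $\{g<1\}$. There, the weights $\pi_i:=b_i/(n\scl{\nu}{b_i}R_\nu)$ sum to one, and
\[
\log\frac{R_k}{R_\nu}=\log\sum_i\pi_i\frac{\scl{\nu}{b_i}}{\scl{\mu_k}{b_i}}\geq\sum_i\pi_i\log\frac{\scl{\nu}{b_i}}{\scl{\mu_k}{b_i}}.
\]
We integrate, using $\scl{R_\nu\nu}{\pi_i}=1/n$ and $\scl{R_\nu\nu}{\log R_\nu}\geq0$. For a minimiser, $R_\nu\nu=(1-g)\nu=\nu$. This proves (i). For (ii), integrate $\log R_j\leq R_j-1\leq\sigma_j+\delta_j\cdot\phi$ against $\mu_s$. For (iii), expand $|\eta_s-\theta+\delta_s|^2$ and use $|\delta_s|^2+|u_s+\delta_s|\leq C\eps_s$.
\end{proof}

\subsection{Convergence}
We first show that $\Psi$ determines the cumulative gap of every problem.

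\begin{proposition}\label{cumulative}
We have $\eps_k\to0$ and $|\eta_k|=o(k)$. Either $E_k$ and $\Psi(k)$ are both bounded, or both tend to infinity and
\[
\frac12\leq\liminf_{k\to\infty}\frac{E_k}{\Psi(k)}\leq\limsup_{k\to\infty}\frac{E_k}{\Psi(k)}\leq1.
\]
\end{proposition}
\begin{proof}
Write $\nu:=\nu_k=e^h\mu_0$ and $\kappa:=\max R_\nu$, so that $1\leq\kappa\leq e^{C\sqrt{\rho(k)}}$. Lemma~\ref{basic}(i) and~\eqref{DV} give
\[
E_k-k\rho(k)\leq\scl{R_\nu\nu}{h_k}\leq\KL{R_\nu\nu}{\mu_0}\leq\log\kappa+\kappa\scl{\nu}{h_+}.
\]
As $x\log x\geq-1$, we have $\scl{\nu}{h_+}\leq\KL{\nu}{\mu_0}+1$. Therefore
\[
E_k\leq(1+o(1))\Psi(k)+O(1).
\]
Since $\Psi(k)=o(k)$, it follows that $\eps_k\to0$ and $|\eta_k|=o(k)$.

For the converse, we test the definition of $\Psi(k)$ with $\bar\mu:=\frac1k\sum_{s<k}\mu_s$. Convexity and Lemma~\ref{basic}(ii)--(iii), with $\theta=0$, yield
\[
\KL{\bar\mu}{\mu_0}\leq\frac1k\sum_{s<k}(\Sigma_s+u_s\cdot\eta_s)\leq\Sigma_k-\frac{|\eta_k|^2}{2k}+o(E_k).
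\]
On the other hand, $\eps(\bar\mu)\leq E_k/k\to0$ and $k\,u(\bar\mu)=-\eta_k+O(E_k)$, so
\[
k\,\eps(\bar\mu)=\sum_{s<k}G_s+\frac{|\eta_k|^2}{2k}+o(E_k).
\]
The quadratic terms cancel in the sum, and we obtain
\[
\Psi(k)\leq\sum_{s<k}(\sigma_s+G_s)+o(E_k)\leq(2+o(1))E_k+O(1).\qedhere
\]
\end{proof}

The next lemma belongs to the theory of convex cores~\cite{CM}; we include a proof.

\begin{lemma}\label{core}
Any minimiser $\nu\ll\mu_0$ is equivalent to a minimiser with a bounded density with respect to $\mu_0$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the convex set of probability measures $\nu'\ll\nu$ with $\dd\nu'/\dd\mu_0$ bounded. It contains the normalisation $\tilde\nu$ of $\min(1,\dd\nu/\dd\mu_0)\mu_0$, which is equivalent to $\nu$.

Suppose that $0$ is not in the relative interior of $u(\mathcal B)$. Then some $\theta\cdot u$ is nonnegative and not identically zero on $\mathcal B$. Testing with normalised restrictions of $\tilde\nu$ shows that $\theta\cdot\phi\geq0$ $\nu$-a.e. As $u(\nu)=0$, we get $\theta\cdot\phi=0$ $\nu$-a.e., a contradiction.

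Hence $u(\nu')=-\lambda u(\tilde\nu)$ for some $\nu'\in\mathcal B$ and $\lambda>0$, and $(\nu'+\lambda\tilde\nu)/(1+\lambda)$ is the required minimiser.
\end{proof}

\begin{theorem}\label{norm}
The following are equivalent:
\begin{enumerate}[label=\upshape(\alph*)]
\item some minimiser is absolutely continuous with respect to $\mu_0$,
\item $\sum_k\eps_k<\infty$,
\item $\mu_k$ converges in total variation.
\end{enumerate}
In that case, the limit $\mu_\infty$ is a minimiser, every minimiser $\nu\ll\mu_0$ satisfies $\nu\ll\mu_\infty$, and
\begin{equation}\label{tail}
T_k\leq\KL{\mu_\infty}{\mu_k}\leq CT_k.
\end{equation}
Moreover $\mu_\infty=1_Ze^{h_\infty}\mu_0$, where $Z\subset\{g=0\}$ is compact and $h_k\to h_\infty$ uniformly on~$Z$.
\end{theorem}
\begin{proof}
Let $\nu\ll\mu_0$ be a minimiser, and $\nu'$ the one given by Lemma~\ref{core}. By Lemma~\ref{basic}(i),
\begin{equation}\label{fejer}
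E_k\leq\scl{\nu'}{h_k}=\KL{\nu'}{\mu_0}-\KL{\nu'}{\mu_k},
\end{equation}
so (a) implies (b). For $j\leq s$ we have $|u_s\cdot\delta_j|\leq C\eps_j$, so Lemma~\ref{basic}(ii) gives $\KL{\mu_s}{\mu_k}\leq CT_k$ for $s\geq k$. By Pinsker's inequality, (b) implies (c), and letting $s\to\infty$ gives the upper bound in~\eqref{tail}. Since $\eps_k\to0$, a limit in norm is a minimiser, so (c) implies (a). By~\eqref{fejer} and semicontinuity, $\KL{\nu'}{\mu_\infty}<\infty$, whence $\nu\ll\mu_\infty$.

Let $V$ be the linear span of $\phi(\supp\mu_\infty)$, let $\Pi$ be the orthogonal projection onto $V$, and set $Z:=\phi^{-1}(V)$. As $g=-\one\cdot\phi$ vanishes on $\supp\mu_\infty$, it vanishes on $Z$. Thus
\[
h_k=\Sigma_k+\Pi\eta_k\cdot\phi-Q_k\qquad\text{on }Z.
\]
By~\eqref{remainder}, $\Sigma_k\to\Sigma_\infty$ and $Q_k\to Q_\infty$ uniformly on $Z$, with errors $O(T_k)$.

Since $e^{h_k}\to\dd\mu_\infty/\dd\mu_0$ in $L^1(\mu_0)$, the functions $h_k$ converge in $\mu_\infty$-probability to a finite limit. The same then holds for $\Pi\eta_k\cdot\phi$. The map $\theta\mapsto\theta\cdot\phi$ is linear and injective from the finite-dimensional space $V$ into $L^0(\mu_\infty)$, so it is a homeomorphism onto a closed subspace. Hence $\Pi\eta_k$ has a limit $\eta_\infty\in V$, and $h_k$ converges uniformly on $Z$. As $\mu_\infty(Z)=1$, the formula for $\mu_\infty$ follows. Lastly, $\KL{\mu_\infty}{\mu_k}=\sum_{j\geq k}\scl{\mu_\infty}{\log R_j}\geq T_k$.
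\end{proof}

We keep the notations of this proof. The $h_k$ are uniformly bounded on $Z$, and $\theta\mapsto\scl{\mu_\infty}{|\theta\cdot\phi|}$ is a norm on $V$. Therefore
\begin{equation}\label{tangent}
|\Pi\eta_k-\eta_\infty|\leq C\|\mu_k-\mu_\infty\|+CT_k\leq C\sqrt{T_k}.
\end{equation}

\section{Convergence rates}\label{sec4}

\subsection{Summable gaps}
In this subsection, we assume that the conditions of Theorem~\ref{norm} hold. By Proposition~\ref{cumulative}, the tail $\Delta(t):=\int_t^\infty\rho=\Psi(\infty)-\Psi(t)$ is finite. We compare both $T_k$ and $\Delta(t)$ with
\[
J(t,\zeta):=\int_{K\setminus Z}e^{-tg+\zeta\cdot\phi}\,\dd\mu_0,\qquad\zeta\in V^\perp.
\]
For $\theta\in\RR^n$, we write $\theta^\perp:=\theta-\Pi\theta$.

\begin{lemma}\label{summable}
There is $C_0\geq2$ such that, for all large $k,s,t$ and all $\zeta\in V^\perp$,
\begin{enumerate}[label=\upshape(\roman*)]
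\item $\frac12T_s\leq CJ(t,\zeta)+u_s\cdot(\eta_s-\eta_\infty-\zeta)$ if $t\leq s$,
\item $J(t,\eta_k^\perp)\leq C(T_k+e^{-k/2})$ if $t\geq C_0k$,
\item $\Delta(t)\leq CJ(t,\zeta)+C\sqrt{\rho(t)}\,(1+|\zeta|)$,
\item $J(t,\xi_t^\perp)\leq C\Delta(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\psi:=\Sigma_\infty-tg+(\eta_\infty+\zeta)\cdot\phi-1_ZQ_\infty$ equals $h_\infty$ on $Z$. Hence $\scl{\mu_0}{e^\psi}\leq1+CJ(t,\zeta)$. We apply~\eqref{DV} to $\mu_s$, and use $h_s\leq S_s-1_ZQ_s$ and $(s-t)G_s\geq0$:
\[
\Sigma_\infty-\Sigma_s-\scl{\mu_s}{1_Z(Q_\infty-Q_s)}\leq CJ(t,\zeta)+u_s\cdot(\eta_s-\eta_\infty-\zeta).
\]
Replacing $\mu_s$ by $\mu_\infty$ changes the left-hand side by at most $CT_s\|\mu_s-\mu_\infty\|$, which is at most $T_s/2$ for large $s$. Since $u(\mu_\infty)=0$, the left-hand side then becomes $\scl{\mu_\infty}{h_\infty-h_s}\geq T_s$.

(ii) On $\{g\leq1/2\}$, \eqref{remainder} gives $Q_k\leq Ckg+C$. As $\Pi\eta_k$ is bounded, we have $h_k\geq-C_0kg+\eta_k^\perp\cdot\phi-C$ there, for some $C_0\geq2$. This set thus contributes at most $C\mu_k(K\setminus Z)$, which is $O(T_k)$ by~\eqref{outside} and~\eqref{tail}. On $\{g>1/2\}$, the integrand is at most $e^{-k+o(k)}$.

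(iv) Proposition~\ref{path}(ii) gives $\KL{\nu_{t'}}{\nu_t}\leq\Delta(t)$ for $t'\geq t$. So $\nu_t$ converges in norm to a minimiser $\nu_\infty\ll\mu_0$, with $\KL{\nu_\infty}{\nu_t}\leq\Delta(t)$. Theorem~\ref{norm} gives $\nu_\infty\ll\mu_\infty$. Proposition~\ref{path}(ii) also gives $\KL{\mu_\infty}{\nu_t}\leq\KL{\mu_\infty}{\mu_0}$, whence $\mu_\infty\ll\nu_\infty$.

It follows that $c_t+\Pi\xi_t\cdot\phi$ converges in $\mu_\infty$-probability to a finite limit. As $\rho$ is monotone and integrable, $t\rho(t)\to0$, so $c_t\to\Psi(\infty)$. As in the proof of Theorem~\ref{norm}, $\Pi\xi_t$ has a limit $\xi_\infty$, and
\[
\nu_\infty=1_Z\exp\big(\Psi(\infty)+\xi_\infty\cdot\phi\big)\mu_0.
\]
In particular, $J(t,\xi_t^\perp)\leq C\nu_t(K\setminus Z)\leq C\Delta(t)$ by~\eqref{outside}.

(iii) Apply~\eqref{DV} to $\nu_t$ and $\psi:=\Psi(\infty)-tg+(\xi_\infty+\zeta)\cdot\phi$. Again $\scl{\mu_0}{e^\psi}\leq1+CJ(t,\zeta)$, so
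\[
\Psi(\infty)+(\xi_\infty+\zeta)\cdot u(\nu_t)\leq tG(\nu_t)+\KL{\nu_t}{\mu_0}+CJ(t,\zeta)\leq\Psi(t)+CJ(t,\zeta).
\]
We conclude with $|u(\nu_t)|\leq C\sqrt{\rho(t)}$.
\end{proof}

\subsection{Second-order terms}
We return to the general case. The first step towards the exponent $\alpha=1$ is that $\delta_j$ stays close to its forward averages as long as the gap decreases little. The proof uses the log-convexity of the multiplier, a property also exploited in~\cite{Zhao2}.

\begin{lemma}\label{slow}
For $j\geq0$ and $L\geq1$,
\[
\Big|\delta_j-\frac1L\sum_{s=j}^{j+L-1}\delta_s\Big|\leq C\sqrt{\eps_j-\eps_{j+L}}+C\eps_j.
\]
\end{lemma}
\begin{proof}
Let $z_s:=\log(\one+\delta_s)$, so that $R_s=b\cdot e^{z_s}$ and $\one\cdot z_s=\eps_s$. Let $\bar z$ be the average of $z_s$ over $j\leq s<j+L$, and $v:=\bar z-z_j$. The inequalities of H\"older and Jensen give
\[
1=\Big\langle\mu_j,\prod_{s=j}^{j+L-1}R_s\Big\rangle\geq\scl{\mu_j}{(b\cdot e^{\bar z})^L}\geq\scl{\mu_j}{b\cdot e^{\bar z}}^L=(\one\cdot e^v)^L.
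\]
As $v$ is uniformly bounded, we deduce that
\[
c|v|^2\leq\one\cdot(e^v-\one-v)\leq-\one\cdot v\leq\eps_j-\eps_{j+L}.
\]
It remains to note that $|\delta_s-z_s|\leq C\eps_j$ for $s\geq j$.
\end{proof}

We now introduce the assumption that, for some $c,d>0$,
\begin{equation}\label{holder}
\mu_0\{x'\in K:|b(x')-b(x)|\leq r\}\geq c\,r^d,\qquad x\in K,\quad0<r\leq1.
\end{equation}
It holds for instance if $f$ and the $\gamma_i$ are H\"older continuous, $K$ is a convex body, and $\mu_0$ has a continuous positive density. It places no condition on the minimisers.

\begin{lemma}\label{second}
Assume~\eqref{holder}. Then $E_k+\Psi(k)=O(\log k)$, so that $\eps_k+\rho(k)=O(\log k/k)$. Moreover, for all $\nu\in\PP_0$ and $k\geq1$,
\[
\sum_{j<k}\scl{\nu}{(b\cdot\delta_j)^2}\leq C+Ck^{9/10}\eps(\nu).
\]
\end{lemma}
\begin{proof}
Let $k\geq2$ and $g(x)\leq1/2$. We have $R_j(x)\geq c$ and $|R_j(x')-R_j(x)|\leq C|b(x')-b(x)|$ for all $j$. For a small constant $c'$, the condition $|b(x')-b(x)|\leq c'/k$ therefore implies
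\[
e^{h_k(x')}\geq\big(1-\tfrac1{2k}\big)^ke^{h_k(x)}\geq\tfrac12e^{h_k(x)}.
\]
Since $\scl{\mu_0}{e^{h_k}}=1$, \eqref{holder} yields $h_k\leq C\log k$ on $\{g\leq1/2\}$. Thus $E_k\leq\scl{\mu^\star}{h_k}\leq C\log k$, and Proposition~\ref{cumulative} gives the bound on $\Psi$.

By~\eqref{remainder}, we now have $S_k=h_k+Q_k\leq C(\log k+kg)$ on $\{g\leq1/2\}$. This also holds on $\{g>1/2\}$, as $S_k\leq Ck$. By~\eqref{convex}, $\scl{\nu}{S_k}\geq-k\eps(\nu)$. Writing $|S_k|=2(S_k)_+-S_k$, we obtain
\[
\scl{\nu}{|S_k|}\leq C\big(\log k+k\eps(\nu)\big).
\]

For $j\geq2$, let $L_j:=\lceil j^{2/3}\rceil\leq j$. The average of $b\cdot\delta_s$ over $j\leq s<j+L_j$ equals $g+(S_{j+L_j}-S_j)/L_j$. Using $|b\cdot\delta_j|\leq C\sqrt{\eps_j}$ for one factor and Lemma~\ref{slow} for the other, we get
\[
\scl{\nu}{(b\cdot\delta_j)^2}\leq C\sqrt{\eps_j}\Big(\sqrt{\eps_j-\eps_{j+L_j}}+\eps_j+\frac{\log j}{j^{2/3}}+j^{1/3}\eps(\nu)\Big).
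\]
As $\eps_j=O(\log j/j)$, the second and third terms are summable, and the fourth sums over $j<k$ to $O(k^{9/10})\eps(\nu)$. For the first, telescoping gives $\sum_{m\leq j<2m}(\eps_j-\eps_{j+L_j})\leq L_{2m}\eps_m$. By the Cauchy--Schwarz inequality,
\[
\sum_{m\leq j<2m}\sqrt{\eps_j}\sqrt{\eps_j-\eps_{j+L_j}}\leq\sqrt{mL_{2m}}\,\eps_m\leq Cm^{-1/6}\log m.
\]
This is summable over $m=2,4,8,\dots$
\end{proof}

\begin{lemma}\label{critical}
Assume~\eqref{holder}, and let $M_k:=\max_{j\leq k}(j+1)\eps_j$. There are $\hat\mu_k\in\PP$ with $\|\hat\mu_k-\mu_k\|\to0$ such that, for all large $k$ and all integers $N\geq2$,
\begin{align}
\Sigma_k+\KL{\nu_k}{\hat\mu_k}&\leq\Psi(k)+C+C\sqrt{k\rho(k)M_k},\label{upper}\\
\Psi(k)&\leq\Sigma_{Nk}+C+C\,\frac{\log N}{N}\,M_{Nk}.\label{lower}
\end{align}
\end{lemma}
\begin{proof}
We have $|\eta_k|\leq C\sqrt{kM_k}$, and $M_k=O(\log k)$ by Lemma~\ref{second}. Let $A_k:=\{g\leq k^{-1/3}\}$, and define $\psi_k:=h_k$ on $A_k$ and $\psi_k:=S_k$ elsewhere. Outside $A_k$,
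\[
h_k\leq\psi_k\leq C\sqrt{k\log k}-k^{2/3}\longrightarrow-\infty.
\]
Hence $\|e^{\psi_k}\mu_0-\mu_k\|\to0$, and we let $\hat\mu_k$ be the normalisation of $e^{\psi_k}\mu_0$. Then
\[
\KL{\nu_k}{\hat\mu_k}=\KL{\nu_k}{\mu_0}+kG(\nu_k)-\Sigma_k-\eta_k\cdot u(\nu_k)+\int_{A_k}Q_k\,\dd\nu_k+o(1).
\]
The first two terms on the right add up to at most $\Psi(k)$. By~\eqref{remainder} and Lemma~\ref{second}, the integral is at most $Ck^{2/3}\rho(k)+C+Ck^{9/10}\rho(k)=O(1)$. This proves~\eqref{upper}.

Next, test the definition of $\Psi(k)$ with $\mu_s$. By Lemma~\ref{basic}(ii), $\Psi(k)\leq k\eps_s+\Sigma_s+u_s\cdot\eta_s$. We average over $k\leq s<Nk$ and use Lemma~\ref{basic}(iii) with $\theta=0$. As $\eps_s(1+|\eta_s|)$ is bounded, we find
\[
\Psi(k)\leq\frac{M_{Nk}\log N}{N-1}+\Sigma_{Nk}+\frac{|\eta_k|^2}{2(N-1)k}+C,
\]
which gives~\eqref{lower}.
\end{proof}

\subsection{Characterisation of the rates}
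The fast rates involve the distribution function
\[
\omega(r):=\mu_0\{0<g\leq r\},\qquad r>0,
\]
and the strict complementarity condition
\begin{equation}\label{strict}
\text{some minimiser is equivalent to the restriction of $\mu_0$ to $\{g=0\}$.}
\end{equation}

\begin{theorem}\label{main}
For any $\mu_0$ with support $K$, the following holds.
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $0<\alpha<2$, and assume~\eqref{holder} if $\alpha=1$. Then $\eps_k=O(k^{-\alpha})$ if and only if $\rho(t)=O(t^{-\alpha})$.
\item Let $\alpha>2$. Then $\eps_k=O(k^{-\alpha})$ if and only if~\eqref{strict} holds and $\omega(r)=O(r^{\alpha-1})$ as $r\to0$.
\item We have $\eps_k=O(\lambda^k)$ for some $\lambda\in(0,1)$ if and only if~\eqref{strict} holds and $\omega(r)=0$ for some $r>0$.
\end{enumerate}
Statements \textup{(i)} and \textup{(ii)} remain true with $\asymp$ in place of $O$ on both sides.
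\end{theorem}

\begin{proof}
For $\alpha<2$, let $M_k:=\max_{j\leq k}(j+1)^\alpha\eps_j$, so that $|\eta_k|^2\leq CM_kk^{2-\alpha}$. Let also $y(t):=t^\alpha\rho(t)$. We use two elementary observations.
\begin{itemize}
\item[(A)] If $(j+1)^\alpha\eps_j\leq C'+M_j/2$ for some $C'$ and all large $j$, then $M_k$ is bounded.
\item[(B)] If $y(2t)\leq C+C\sqrt{y(t)}$ for all large integers $t$, then $y$ is bounded along powers of two. As $\rho$ is monotone, $\rho(t)=O(t^{-\alpha})$.
\end{itemize}

\emph{Step 1: $\alpha<1$.} Both versions of (i) follow from Proposition~\ref{cumulative} and~\eqref{mono}.

\emph{Step 2: $\alpha=1$.} Suppose that $\rho(t)=O(1/t)$. Fix $N\geq2$ and, for large $j$, let $k:=\lfloor j/(2N)\rfloor$. Then $(j+1)\eps_j\leq4Nk\,\eps_{2Nk}\leq4(\Sigma_{2Nk}-\Sigma_{Nk})$. We apply~\eqref{upper} at $2Nk$ and~\eqref{lower} at $k$. Since $\Psi(2Nk)-\Psi(k)\leq C\log N$, we get
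\[
(j+1)\eps_j\leq C\log N+C\sqrt{M_j}+C\,\frac{\log N}{N}\,M_j.
\]
For $N$ large enough, (A) applies.

Conversely, suppose that $M_k$ is bounded. By~\eqref{lower}, $\Psi(2k)\leq\Sigma_{4k}+C\leq\Sigma_k+C$. By~\eqref{upper},
\[
k\rho(2k)\leq\Psi(2k)-\Psi(k)\leq C+C\sqrt{k\rho(k)},
\]
and (B) applies.

When these equivalent bounds hold, \eqref{upper} and~\eqref{lower} yield
\begin{equation}\label{matching}
\Sigma_k=\Psi(k)+O(1).
\end{equation}
If one of $\eps_k$ and $\rho(k)$ is also bounded below by $c/k$, then for $N$ large enough both $\Sigma_{Nk}-\Sigma_k$ and $\Psi(Nk)-\Psi(k)$ exceed $1$ for all large $k$. By~\eqref{mono} and $\sigma_j\leq C\eps_j$, the other is bounded below by a multiple of $1/k$.

\emph{Step 3: $1<\alpha<2$.} Under either hypothesis, Proposition~\ref{cumulative} shows that $\sum\eps_k<\infty$, so Lemma~\ref{summable} is available. Fix $N\geq2$. We use its part (i) with $t=k$ and $\zeta=\xi_k^\perp$, together with its part (iv), and average over $k\leq s<Nk$. By Lemma~\ref{basic}(iii) with $\theta:=\eta_\infty+\xi_k^\perp$,
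\[
T_{Nk}\leq C\Delta(k)+\frac{C}{Nk}\Big(|\eta_k-\theta|^2+\sum_{k\leq s<Nk}\eps_s(1+|\eta_s-\theta|)\Big).
\]
Here $|\theta|^2\leq C(1+k^2\rho(k))$. Both $\theta$ and $\max_{s\leq Nk}|\eta_s|$ are $o(k)$, so $1+|\eta_s-\theta|\leq k$ once $k\geq k_0(N)$. Consequently,
\begin{equation}\label{first}
T_{Nk}\leq C\Delta(k)+\frac CN\big(k^{-1}+k\rho(k)+M_{Nk}k^{1-\alpha}\big),\qquad k\geq k_0(N).
\end{equation}
Parts (ii) and (iii) of Lemma~\ref{summable}, with $\zeta=\eta_k^\perp$, give for large $k$
\begin{equation}\label{reverse}
\Delta(t)\leq C(T_k+e^{-k/2})+C\sqrt{\rho(t)}\big(1+\sqrt{M_k}\,k^{1-\alpha/2}\big),\qquad t\geq C_0k.
\end{equation}

Suppose that $\rho(t)=O(t^{-\alpha})$. With $k:=\lfloor j/(2N)\rfloor$ we have $Nk\,\eps_j\leq T_{Nk}$, so~\eqref{first} yields, for large $j$,
\[
(j+1)^\alpha\eps_j\leq CN^{\alpha-1}+CN^{\alpha-2}M_j.
\]
As $\alpha<2$, (A) applies for $N$ large enough. Conversely, suppose that $M_k$ is bounded. Then~\eqref{reverse} with $k:=\lfloor t/C_0\rfloor$ gives
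\[
t\rho(2t)\leq\Delta(t)\leq Ct^{1-\alpha}\big(1+\sqrt{y(t)}\big),
\]
and (B) applies.

Assume now that both upper bounds hold. If $\eps_k\asymp k^{-\alpha}$, then~\eqref{first} gives
\[
c(Nk)^{1-\alpha}\leq C\Delta(k)+CN^{-1}k^{1-\alpha}.
\]
If $\rho(t)\asymp t^{-\alpha}$, then~\eqref{reverse} with $t=Nk$ and $N\geq C_0$ gives
\[
c(Nk)^{1-\alpha}\leq C(T_k+e^{-k/2})+CN^{-\alpha/2}k^{1-\alpha}.
\]
Both $N^{-1}$ and $N^{-\alpha/2}$ are $o(N^{1-\alpha})$. Fixing $N$ large, we obtain $\Delta(k)\asymp k^{1-\alpha}$ in the first case and $T_k\asymp k^{1-\alpha}$ in the second. This completes (i).

\emph{Step 4: necessity in \textup{(ii)} and \textup{(iii)}.} In both cases $\sum\sqrt{\eps_k}<\infty$, so Lemma~\ref{expansion} gives
\[
c(1-g)^k\leq e^{h_k}\leq C(1-g)^k.
\]
Letting $k\to\infty$, we see that $\mu_\infty$ satisfies~\eqref{strict}. By~\eqref{outside} and~\eqref{tail},
\begin{equation}\label{mass}
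(1-r)^k\omega(r)\leq C\mu_k\{g>0\}\leq CT_k,\qquad0<r<1.
\end{equation}
For (ii), take $r=1/k$. For (iii), take $r<1-\lambda$ and let $k\to\infty$.

\emph{Step 5: sufficiency in \textup{(ii)} and \textup{(iii)}.} Under~\eqref{strict}, Theorem~\ref{norm} applies and shows that $Z=\{g=0\}$ up to a $\mu_0$-null set. Hence
\begin{equation}\label{laplace}
J(s,0)=\int_0^\infty e^{-v}\omega(v/s)\,\dd v.
\end{equation}
This is $O(s^{1-\alpha})$ in case (ii) and decays geometrically in case (iii). It is summable in both cases. Let $d_s:=|\eta_s-\eta_\infty|$. Lemma~\ref{summable}(i), with $t=s$ and $\zeta=0$, and Lemma~\ref{basic}(iii) give
\[
1+d_{s+1}^2\leq(1+d_s^2)\big(1+CJ(s,0)+C\eps_s\big)
\]
for large $s$. Thus $\eta_s$ is bounded.

We apply Lemma~\ref{summable}(i) again, now with $t=s$ and $\zeta=\eta_s^\perp$. By~\eqref{tangent}, $T_s\leq CJ(s,0)+C\sqrt{\eps_sT_s}$. So, for some $C_1>1$ and all large $s$,
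\begin{equation}\label{contraction}
T_s\leq C_1\big(J(s,0)+\eps_s\big).
\end{equation}
As $\eps_s=T_s-T_{s+1}$, this reads $T_{s+1}\leq(1-1/C_1)T_s+J(s,0)$. Iterating, we get $T_s=O(s^{1-\alpha})$ in case (ii), and geometric decay in case (iii).

\emph{Step 6: the two-sided version of \textup{(ii)}.} By Steps 4 and 5, we may assume~\eqref{strict} and both upper bounds. If $\omega(r)\asymp r^{\alpha-1}$, then~\eqref{mass} with $r=1/k$ gives $T_k\asymp k^{1-\alpha}$. If $\eps_k\asymp k^{-\alpha}$, then~\eqref{contraction} and~\eqref{laplace} give, for large $k$,
\[
ck^{1-\alpha}\leq J(k,0)\leq\omega(N/k)+Ck^{1-\alpha}\int_N^\infty e^{-v}v^{\alpha-1}\,\dd v.
\]
Fixing $N$ large and using the monotonicity of $\omega$, we conclude that $\omega(r)\asymp r^{\alpha-1}$.
\end{proof}

We can now identify the role of assumption~\eqref{regularity}.

\begin{corollary}\label{lownoise}
Let $\mu_0$ have a continuous positive Lebesgue density. Under~\eqref{regularity}, both $\eps_k$ and $\|\mu_k-\mu_\infty\|$ decay geometrically. The minimiser $\mu_\infty$ has support $\widetilde K$, where its density is continuous and positive. Conversely, if $K$ is connected and $\eps_k$ decays geometrically, then~\eqref{regularity} holds.
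\end{corollary}
\begin{proof}
Let $\mu^\star$ be given by~\eqref{regularity}. Then $g=0$ on $\widetilde K$ and $g=1$ elsewhere, so $\omega(1/2)=0$. By Theorem~\ref{norm}, $\mu^\star\ll\mu_\infty$, and therefore
\[
\widetilde K\subset\supp\mu_\infty\subset Z\subset\{g=0\}=\widetilde K.
\]
So $\mu_\infty=1_{\widetilde K}e^{h_\infty}\mu_0$, and~\eqref{strict} holds. We conclude by Theorem~\ref{main}(iii), \eqref{tail} and Pinsker's inequality.

Conversely, Theorem~\ref{main}(iii) shows that some open set $\{0<g<r\}$ is $\mu_0$-null, hence empty. By connectedness, $g=0$ on $K$. Then $\widetilde K=K$, and~\eqref{strict} provides a minimiser equivalent to $\mu_0$.
\end{proof}

When minimisers are singular, the penalised estimators still describe the supports of the cluster points.

\begin{corollary}\label{supports}
Assume~\eqref{holder} and $\rho(t)=O(1/t)$. Then $\KL{\mu_k}{\nu_k}$ is bounded. If $(\bar\mu,\bar\nu)$ is a weak-$*$ cluster point of $(\mu_k,\nu_k)$, then $\bar\mu$ and $\bar\nu$ are equivalent minimisers.
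\end{corollary}
\begin{proof}
By Theorem~\ref{main}(i), $\eps_k=O(1/k)$. Proposition~\ref{path}(ii), Lemma~\ref{basic}(ii) and~\eqref{matching} give
\[
\KL{\mu_k}{\nu_k}\leq k\eps_k+\Sigma_k+u_k\cdot\eta_k-\Psi(k)=O(1).
\]
By~\eqref{upper} and~\eqref{matching}, $\KL{\nu_k}{\hat\mu_k}=O(1)$ as well. By semicontinuity, $\KL{\bar\mu}{\bar\nu}$ and $\KL{\bar\nu}{\bar\mu}$ are finite. Both measures are minimisers since $\eps_k$ and $\rho(k)$ tend to zero.
\end{proof}

\section{Examples}\label{sec5}

\subsection{Sparse minimisers}
Let $K\subset\RR^p$ be a convex body, and let $\mu_0$ have a continuous positive density. Suppose that $b$ is H\"older continuous with exponent $\beta$. Suppose also that $g\asymp\operatorname{dist}(\cdot,X)^q$ on $K$, for a finite set $X\subset K$ and $0<q\leq2\beta$. This covers Lipschitz detectors moved by the mass-preserving action of uniformly Lipschitz diffeomorphisms, when $g$ has finitely many zeros and grows quadratically near them. The minimiser need not be unique.

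Take a minimiser and spread each of its atoms over the ball of radius $r:=t^{-1/q}$ around it, proportionally to $\mu_0$. The resulting measure $\nu$ satisfies $G(\nu)\leq Cr^q$ and $|u(\nu)|\leq Cr^\beta$. For large $t$, we thus have $\eps(\nu)\leq C/t$ and $\KL{\nu}{\mu_0}\leq\frac pq\log t+C$. In the other direction, \eqref{DV} gives $\Psi(t)\geq-\log\scl{\mu_0}{e^{-tg}}\geq\frac pq\log t-C$.

Hence $\Psi(t)=\frac pq\log t+O(1)$, and $\rho(t)\asymp1/t$ by~\eqref{mono}. Theorem~\ref{main} yields $\eps_k\asymp1/k$, whereas the bound $\Psi(k)/k$ is of order $\log k/k$.

\subsection{One detection}
Let $K=[0,1]$, with $\mu_0$ the Lebesgue measure, and let $g\colon K\to[0,1]$ be continuous with minimum $0$. Consider a static phantom, the detectors $a_1=1-g$ and $a_2=g$, and one count in the first detector. Then $\mu_k$ is proportional to $(1-g)^k\mu_0$, and
\[
E_k=-\log\int_0^1(1-g)^k\,\dd x.
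\]
By Jensen's inequality, $\Psi(k)\leq k\eps_k+\KL{\mu_k}{\mu_0}\leq E_k$. The constant $1$ in Proposition~\ref{cumulative} is thus attained whenever $E_k\to\infty$.

Every rate $\eps_k\asymp k^{-\alpha}$ occurs:
\begin{itemize}
\item for $\alpha<1$, the choice $g(x)=(1-\log x)^{-\alpha/(1-\alpha)}$ gives $E_k\asymp k^{1-\alpha}$,
\item for $\alpha=1$, the choice $g(x)=x$ gives $E_k=\log(k+1)$,
\item for $\alpha>1$, the choice $g(x)=(2x-1)_+^{1/(\alpha-1)}$ gives $T_k\asymp k^{1-\alpha}$.
\end{itemize}

Smoothness does not guarantee the rate $1/k$. Let $x_m:=2^{-2^m}$ and $r_m:=e^{-1/x_{m+1}}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The series
\[
F(x):=\sum_{m\geq1}(r_m-r_{m+1})\,\chi(x/x_{m+1})
\]
converges uniformly with all its derivatives. Its sum is nondecreasing and equals $r_m$ on $[2x_m^2,x_m]$. Take $g=1-e^{-F}$ and $k:=\lfloor\log(1/x_m)/(2r_m)\rfloor$. The integral of $e^{-kF}$ is at least $x_m^{3/2}/2$ over $[2x_m^2,x_m]$, and at most $2x_m^2$ over $[0,2x_m^2]$. So $\mu_k\{F\geq r_m\}\to1$ as $m\to\infty$, and
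\[
k\eps_k\geq kG_k\geq\big(\tfrac12-o(1)\big)\log(1/x_m)\longrightarrow\infty.
\]

\subsection{Two detections}
With the same $K$ and $\mu_0$, take one count in each of the detectors $(1\pm x)/2$. Then $g=0$, and $\eps(\nu)=-\frac12\log(1-v^2)$, where $v$ is the mean of $\nu$. The uniform measure on $[0,t^{-1/2}]$ shows that $\Psi(t)\leq\frac12\log t+C$. By~\eqref{DV} with $\psi(x)=-\sqrt t\,x$,
\[
t\eps(\nu)+\KL{\nu}{\mu_0}\geq\tfrac12tv^2-\sqrt t\,v+\tfrac12\log t\geq\tfrac12\log t-\tfrac12.
\]
So $\rho(t)\asymp1/t$, and~\eqref{matching} holds. Since $G_k=0$ and $\eps_k=O(1/k)$, we have $\Sigma_k=2E_k+O(1)$. The constant $1/2$ in Proposition~\ref{cumulative} is therefore attained.

Finally, let $K=\{0,1\}$, with one count in each of the detectors $1_{\{0\}}$ and $1_{\{1\}}$, and let $\mu_0$ be nonuniform. Then $\mu_1$ is optimal. Writing $\nu_t\{0\}=\frac12+v$, we have $\rho(t)=-\frac12\log(1-4v^2)$ and
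\[
\frac{4tv}{1-4v^2}+\log\frac{1+2v}{1-2v}=\log\frac{\mu_0\{0\}}{\mu_0\{1\}}\neq0.
\]
Thus $\rho(t)\asymp t^{-2}$. The equivalence in Theorem~\ref{main}(i) therefore fails for every $\alpha>2$, and its two-sided version fails at $\alpha=2$.

\section{Discussion and perspectives}\label{sec6}

\subsection{Possible generalisations}
The movement enters only through $f$ and the $\gamma_i$. The results therefore cover static and gated data, time-dependent attenuation and binned time-of-flight data. With $f$ constant, they cover the EM algorithm for the nonparametric estimation of a mixing distribution on a compact set.

If the ratios $\gamma_i/f$ are only bounded Borel functions, as for indicators of strips, one may push $f\mu_0$ forward by $x\mapsto(\gamma_i(x)/f(x))_i$. The resulting problem has continuous detectors on a compact subset of $\RR^n$, and its minimum is the infimum of $\ell$ over the measures $\mu\ll\mu_0$.

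\subsection{Remaining questions}
We have no necessary and sufficient condition at $\alpha=2$, where the penalised estimator saturates. We do not know whether~\eqref{holder} can be removed at $\alpha=1$. Apart from the constants $1/2$ and $1$ in Proposition~\ref{cumulative}, our constants depend on the data, and it would be useful to track them as the dose increases. Finally, when there are several minimisers and none is absolutely continuous, Corollary~\ref{supports} constrains the cluster points, but we make no claim about the weak-$*$ convergence of the whole sequence.

\end{document}
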